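# Embed to Control Through the Bottleneck: A Short Proof of Sample Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cai, Yang, and Wang (2022) proposed Embed to Control (ETC), an optimistic algorithm for partially observable Markov decision processes (POMDPs) with low-rank transitions. Any proof of its sample efficiency has two tasks. (i) It must turn local prediction errors into a bound on the value of a history-dependent policy. (ii) It must control those errors using only short windows of observations. The original proof does so by expanding and perturbing long products of operators.

We give a self-contained proof that forms no such products. It attaches to each candidate model one error per step and per value of the latent bottleneck factor. Task (i) becomes a scalar telescoping sum, and task (ii) becomes one chain of inequalities. We obtain the $\tilde O(1/\epsilon^2)$ guarantee for the unmodified algorithm, with an explicit constant. The printed theorem needs two corrections, one to its powers of the horizon and the number of actions and one to the wording of past sufficiency. We prove that both are necessary.

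## 1 Introduction

A low-rank transition makes reinforcement learning tractable in large Markov decision processes (MDPs), even when the features are unknown (Agarwal et al., 2020). The analysis rests on the simulation lemma (Kearns and Singh, 2002), which bounds the error in a value by the one-step errors at the visited states.

Under partial observability, the states of a candidate model need not correspond to those of the environment, so the two can be compared only through their predictions. Wang et al. (2022) make this comparison for ETC by writing the density of a trajectory as a product of Bellman operators. They expand the difference of two such products and treat the prefix and the suffix of each term in separate lemmas. They finish with a confidence set analysis and a summation lemma from Jin et al. (2020).

We show that the MDP argument applies directly, with the $d$ values of the bottleneck factor playing the role of states. Future sufficiency turns the value function of a candidate model into a bounded linear functional of short-term forecasts. We evaluate this functional on the forecasts of the true model and telescope.

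**Contributions.** This paper has three parts.

- We prove the main theorem of Wang et al. (2022), their Theorem 5.3, in corrected form. Apart from elementary operator bounds, the proof consists of two short lemmas and a harmonic sum (§B). It imports no results.
- We need past sufficiency only for the true model, and we allow any bounded left inverse of the forward emission. The bound is linear in the complexity of the density estimator, whereas the printed one is quadratic.
- We show that the printed theorem is false as worded. Its iteration count is too small by a factor $H^2A^2$, where $H$ is the horizon and $A$ is the number of actions. Its past sufficiency assumption must also be read in the way the original proof uses it. Up to logarithms, these are the only respects in which our statement asks for more.

**Related Work.** The closest work is Wang et al. (2022), which contains the only other analysis of ETC that we know. The model, the algorithm, and the use of past sufficiency are theirs. Our bottleneck error also appears there, at the end of their operator calculation. Their outline of optimism, error decomposition, and summation comes from Jin et al. (2020), and we keep that outline.

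Representing values through future observations is due to Cai et al. (2022) and Uehara et al. (2022), who use it to design other algorithms. We use it only in the analysis. Our last step is the standard logarithmic potential argument; compare Lemma 4 of Xie et al. (2022).

Another line of work builds confidence sets from the likelihood of whole trajectories (Liu et al., 2022; Chen et al., 2022). In particular, Chen et al. (2022) obtain a better rate for low-rank POMDPs without past sufficiency. These results do not apply to ETC, whose confidence set sees only windows.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle v,f\rangle=\int vf$. Integrals over actions are sums. The symbol $\tilde O$ hides logarithmic factors. All maps are assumed measurable and all maxima attained.

## 2 Partially Observable Markov Decision Process

Consider a POMDP with state space $\mathcal S$, observation space $\mathcal O$, and a set $\mathcal A$ of $A\ge2$ actions. The first two spaces may be infinite. An episode starts from $s_1\sim\mu_1$. At step $h$, the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$ and chooses $a_h$ from its history, after which $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$.

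**Values and Learning Objective.** Write $o_i^j=(o_i,\dots,o_j)$, and likewise for actions. The return $r(o_1^H)=\sum_{h=1}^Hr(o_h)$ lies in $[0,R]$. Rewards in $[0,1]$ give $R=H$, which is the range used by Wang et al. (2022).

Let $\Pi$ be the set of deterministic policies. A *mixture* draws a member of $\Pi$ before the episode and follows it throughout. Let $V^\pi$ be the expected return of $\pi$, and let $V^*=\max_{\pi\in\Pi}V^\pi$. We call $\pi$ $\epsilon$-suboptimal if $V^*-V^\pi\le\epsilon$.

**Extended POMDP.** Fix integers $k,\ell\ge1$ and pad each episode so that it runs from step $1-\ell$ to step $H+k+1$. The added steps carry no reward, and $s_1\sim\mu_1$ regardless of what precedes it. The past and future windows at step $h$ are
$$
w_{h-1}=(o_{h-\ell}^{h-1},a_{h-\ell}^{h-1})\in\mathcal W=\mathcal O^\ell\times\mathcal A^\ell,\qquad z_h=(o_h^{h+k},a_h^{h+k-1})\in\mathcal Z=\mathcal O^{k+1}\times\mathcal A^k .
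$$
The density of a window means the density of its observations when its actions are forced.

## 3 A Sufficient Error Measure for Prediction and Control

### 3.1 Low-Rank POMDP

**Assumption 3.1 (Low-Rank Models).** Each $\theta\in\Theta$ specifies an extended POMDP with emissions $\mathbb O_h^\theta$ and transitions
$$
\mathbb P_h^\theta(s'\mid s,a)=\sum_{q\in[d]}\phi^\theta_{h,q}(s,a)\,\psi^\theta_{h,q}(s').
$$
Here $\phi_h^\theta(s,a)$ is a probability vector and each $\psi^\theta_{h,q}$ is a density. The environment is the model of some $\theta^*\in\Theta$.

A transition thus draws a *bottleneck factor* $q_h\sim\phi_h^\theta(s_h,a_h)$ and then draws $s_{h+1}\sim\psi^\theta_{h,q_h}$. Let $\Psi_h^\theta$ be the linear span of $\psi^\theta_{h,1},\dots,\psi^\theta_{h,d}$. Step $0$ shows that $\mu_1\in\Psi_0^\theta$. We abbreviate the superscript $\theta^*$ to $*$, and write $V^\pi(\theta)$ for the value of $\pi$ in model $\theta$.

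The forward emission operator $\mathbb U_h^\theta:L^1(\mathcal S)\to L^1(\mathcal Z)$ turns a state density into a forecast,
$$
(\mathbb U_h^\theta f)(z)=\int_{\mathcal S}\mathbb P^\theta(z_h=z\mid s_h=s)\,f(s)\,ds .
$$
Since there are $A^k$ action sequences, $\int\mathbb U_h^\theta f=A^k\int f$ and $\|\mathbb U_h^\theta f\|_1\le A^k\|f\|_1$. The initial forecast is $b_1^\theta=\mathbb U_1^\theta\mu_1$.

**Assumption 3.2 (Future Sufficiency).** For some $\nu\ge1$ and all $\theta\in\Theta$ and $h\in[H]$, there is a linear map $\mathbb U_h^{\theta,\dagger}:L^1(\mathcal Z)\to L^1(\mathcal S)$ of norm at most $\nu$ with $\mathbb U_h^{\theta,\dagger}\mathbb U_h^\theta f=f$ for all $f\in\Psi^\theta_{h-1}$.

Wang et al. (2022) assume this norm bound for the particular map
$$
\mathbb U_h^{\theta,\dagger}f=(\psi_{h-1}^\theta)^\top M^{-1}\int_{\mathcal Z}g(z)f(z)\,dz,\qquad g=(\mathbb U_h^\theta\psi^\theta_{h-1,q})_{q\in[d]},\quad M=\int_{\mathcal Z}gg^\top. \tag{3.1}
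$$
It is a left inverse on $\Psi_{h-1}^\theta$ because $\int g\,g_q$ is the $q$-th column of $M$. Their assumptions therefore imply ours.

### 3.2 Bottleneck Error of the Bellman Operator

One step of unnormalized filtering is the map $\mathbb K_h^\theta(a,o):L^1(\mathcal S)\to\Psi_h^\theta$ given by
$$
\mathbb K_h^\theta(a,o)f=\int_{\mathcal S}\mathbb P_h^\theta(\cdot\mid s,a)\,\mathbb O_h^\theta(o\mid s)\,f(s)\,ds .
$$
The Bellman operator of ETC decodes a forecast, filters, and forecasts again:
$$
\mathbb B_h^\theta(a,o)=\mathbb U_{h+1}^\theta\,\mathbb K_h^\theta(a,o)\,\mathbb U_h^{\theta,\dagger}.
$$
We test it on the true forecasts given $q_{h-1}=q$. These are the density of $z_h$ and the density of $(o_h,z_{h+1})$ under $a_h=a$, namely
$$
g_{h,q}=\mathbb U_h^*\psi^*_{h-1,q},\qquad y_{h,q}(a,o)=\mathbb U^*_{h+1}\mathbb K_h^*(a,o)\psi^*_{h-1,q}.
$$

**Definition 3.3 (Bottleneck Error).** For $\theta\in\Theta$, $h\in[H]$, and $q\in[d]$, let
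$$
\Delta^\theta_{h,q}(a,o)=\mathbb B_h^\theta(a,o)g_{h,q}-y_{h,q}(a,o),\qquad e_h^\theta(q)=\sum_{a\in\mathcal A}\int_{\mathcal O}\|\Delta^\theta_{h,q}(a,o)\|_1\,do .
$$

**Lemma 3.4 (Elementary Bounds).** Let $\kappa=(\nu+1)A^{2k}$. For all $\theta,h,q,a$ and $f\in L^1(\mathcal Z)$,
$$
\int_{\mathcal O}\|\mathbb B_h^\theta(a,o)f\|_1\,do\le\nu A^k\|f\|_1,\qquad e_h^\theta(q)\le A\kappa,\qquad\Delta^*_{h,q}=0 .
$$

*Proof.* The verification is in §A. ∎

## 4 Algorithm Description of ETC

We recall the algorithm of Wang et al. (2022). It starts from any $\pi^0\in\Pi$ and performs the following three steps for $t=1,\dots,T$.

### 4.1 Data Collection

The agent runs one episode for each $h\in[H]$ and each action sequence $\mathbf a=a_{h-\ell}^{h+k}$. It follows $\pi^{t-1}$ before step $h-\ell$, then plays $\mathbf a$, and adds $o_{h-\ell}^{h+k+1}$ to a dataset $\mathcal D_h(\mathbf a)$. Let $P_h^t(\cdot\mid\mathbf a)$ be the density of this record, averaged over the policies $\pi^0,\dots,\pi^{t-1}$.

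### 4.2 Density Estimation

**Assumption 4.1 (Density Estimation Oracle).** There are an estimator $\mathfrak E$ and a constant $w_{\mathfrak E}\ge1$ with the following property. For each $t,h,\mathbf a$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$ the estimate $\hat P_h^t(\cdot\mid\mathbf a)=\mathfrak E(\mathcal D_h(\mathbf a))$ satisfies
$$
\|\hat P_h^t(\cdot\mid\mathbf a)-P_h^t(\cdot\mid\mathbf a)\|_1\le\sqrt{w_{\mathfrak E}\log(1/\delta)/t}.
$$

This is the original oracle assumption, with its absolute constant absorbed into $w_{\mathfrak E}$.

Let $p=\{p(\cdot\mid\mathbf a)\}_{\mathbf a}$ be any family of integrable functions of $o_{h-\ell}^{h+k+1}$. Write $\mathbb Y_p(w_{h-1},a_h,o_h)\in L^1(\mathcal Z)$ for $p$ viewed as a function of $z_{h+1}$. Write $\mathbb X_p(w_{h-1})\in L^1(\mathcal Z)$ for the function of $z_h$ obtained by fixing the last action arbitrarily and integrating out the last observation. The loss of ETC is
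$$
L_h(\theta,p)=\max_{a_{h-\ell}^h}\int_{\mathcal O^{\ell+1}}\bigl\|\mathbb B_h^\theta(a_h,o_h)\mathbb X_p(w_{h-1})-\mathbb Y_p(w_{h-1},a_h,o_h)\bigr\|_1\,do_{h-\ell}^h .
$$
Similarly, $\hat b_1^t$ is the marginal of $\hat P_1^t$ on $z_1$, with the other actions fixed arbitrarily.

### 4.3 Optimistic Planning

For a tuning parameter $\beta$, the confidence set is
$$
\mathcal C^t=\bigl\{\theta\in\Theta:\ \|b_1^\theta-\hat b_1^t\|_1\le\beta/\sqrt t\ \text{ and }\ L_h(\theta,\hat P_h^t)\le\beta/\sqrt t\ \text{ for all }h\in[H]\bigr\}.
$$
The agent chooses $(\pi^t,\theta^t)\in\Pi\times\mathcal C^t$ to maximize $V^\pi(\theta)$. After $T$ iterations, or $THA^{k+\ell+1}$ episodes, it returns the uniform mixture $\overline\pi^T$ of $\pi^1,\dots,\pi^T$.

## 5 Analysis

The last assumption says that the past window is informative about the bottleneck factor. Let $\rho_h^\pi(w,q)$ be the true density of $(w_{h-1},q_{h-1})$ when $\pi$ acts before step $h-\ell$ and the actions in $w$ are then forced.

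**Assumption 5.1 (Past Sufficiency).** For some $\gamma\ge1$, all $h\in[H]$, all mixtures $\pi$, and all $v\in\mathbb R^d$,
$$
\int_{\mathcal W}\sum_q|v_q|\,\rho_h^\pi(w,q)\,dw\le\gamma\int_{\mathcal W}\Bigl|\sum_qv_q\,\rho_h^\pi(w,q)\Bigr|\,dw. \tag{5.1}
$$

Wang et al. (2022) express past sufficiency through a bounded left inverse, which gives
$$
\|u\|_1\le\gamma\Bigl\|\sum_qu_q\,\mathbb P^\pi(o_{h-\ell}^{h-1}\mid q,a_{h-\ell}^{h-1})\Bigr\|_1.
$$
In their §C.2 they apply it to a mixture, one action sequence at a time, with $u_q=v_q\mathbb P^\pi(q\mid a_{h-\ell}^{h-1})$. Summing over action sequences gives exactly (5.1). The printed wording differs from this use: it mentions only deterministic policies, and its norm pools all action sequences.

**Theorem 5.2.** Suppose that Assumptions 3.1, 3.2, 4.1, and 5.1 hold. Let $\delta\in(0,1)$, and run ETC with
$$
\beta\ge(\nu+1)A^{2k}\sqrt{w_{\mathfrak E}\log(HA^{k+\ell+1}T/\delta)}. \tag{5.2}
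$$
Then, with probability at least $1-\delta$,
$$
V^*-V^{\overline\pi^T}\le5\,\gamma\,\nu\,d\,R\,H\,A^{\ell+1}\,\beta\,\frac{\log(T+1)}{\sqrt T}. \tag{5.3}
$$
In particular, with equality in (5.2), the policy $\overline\pi^T$ is $\epsilon$-suboptimal for
$$
T=\tilde O\bigl(\gamma^2\nu^4d^2\,w_{\mathfrak E}\,R^2H^2\,A^{2(2k+\ell+1)}(k+\ell)/\epsilon^2\bigr). \tag{5.4}
$$

*Proof.* The argument occupies §B. ∎

The original choice $\beta=(\nu+1)A^{2k}\sqrt{w_{\mathfrak E}(k+\ell)\log(HAT)}$ does not involve $\delta$. It satisfies (5.2) once $HT\ge A/\delta$, and then it also yields (5.4). The logarithms in (5.3) agree with those in the last gap bound of the original proof.

The printed iteration count has $w_{\mathfrak E}^2H^2A^{2(2k+\ell)}$ where (5.4) has $w_{\mathfrak E}R^2H^2A^{2(2k+\ell+1)}$. Thus (5.4) implies it, up to logarithms, whenever $w_{\mathfrak E}\ge R^2A^2$. For $R=H$ and bounded $w_{\mathfrak E}$, the two differ by $H^2A^2$. The original proof loses this factor by dropping a sum over $h$ in its §B.3 and by counting $A^{\ell+1}$ action sequences as $A^\ell$ at the end of its §C.2. No other proof can recover the printed statement, as the next result shows.

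**Proposition 5.3 (Both Corrections Are Necessary).** There are instances with two models, rewards in $[0,1]$, $d=8$, $\nu=\gamma=1$, and $w_{\mathfrak E}=O(1)$ that satisfy all the printed assumptions of Wang et al. (2022) and behave as follows.

(i) For any $A\ge2$, integer $m\ge1$, and $\epsilon\in(0,1/2]$, one instance has $k=1$, $\ell=2$, and $H=8m+2$, and also satisfies Assumption 5.1. If $\beta\ge\kappa$ and $T\le m^4A^{10}/\epsilon^2$, then $V^*-V^{\overline\pi^T}=2\epsilon$ almost surely.

(ii) One instance has $k=\ell=1$, $A=3$, and $H=6$. For a suitable $\pi^0$, it has $V^*-V^{\overline\pi^T}\ge(T-1)/(4T)$ for every $T$ and every $\beta\ge0$.

*Proof.* The instances are constructed in §C. ∎

In (i), the printed count is $\tilde O(H^2A^8/\epsilon^2)$ and ours is $\tilde O(H^4A^{10}/\epsilon^2)$. The powers of $H$, $A$, and $\epsilon$ in (5.4) are therefore exact for ETC on this family. In (ii), ETC does not converge at all, so past sufficiency cannot be taken in its printed wording.

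## 6 Conclusion

ETC can be analyzed like an optimistic algorithm for an MDP with $d$ states. Future sufficiency bounds the value error by the expected bottleneck error. Past sufficiency bounds the bottleneck error under earlier policies by the loss. A harmonic sum over the $d$ factors connects the two.

## A Proof of Preliminary Result

*Proof of Lemma 3.4.* Emissions and transitions integrate to one, so $\int\|\mathbb K_h^\theta(a,o)f\|_1\,do\le\|f\|_1$. The other two factors of $\mathbb B_h^\theta$ have norms at most $A^k$ and $\nu$, which gives the first claim. Both $g_{h,q}$ and $y_{h,q}(a,\cdot)$ have total mass $A^k$, so $e_h^\theta(q)\le A(\nu A^{2k}+A^k)\le A\kappa$. Finally, $\mathbb U_h^{*,\dagger}g_{h,q}=\psi^*_{h-1,q}$ gives $\Delta_{h,q}^*=0$. ∎

## B Proof of Main Result

Throughout, $\mathbb E_\pi$ and $\mathbb P^\pi$ refer to the true model.

### B.1 Bounding the Performance Difference

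**Lemma B.1 (Simulation).** For all $\theta\in\Theta$ and $\pi\in\Pi$,
$$
|V^\pi(\theta)-V^\pi|\le\nu R\Bigl(\|b_1^\theta-b_1^*\|_1+\sum_{h=1}^H\mathbb E_\pi\bigl[e_h^\theta(q_{h-1})\bigr]\Bigr).
$$

*Proof.* Since $\pi$ is deterministic, the history before step $h$ is determined by $x=o_1^{h-1}$. Inside integrals over $o$, we write $a$ for the action that $\pi$ takes after $(x,o)$.

Let $v_h^x(s)\in[0,R]$ be the expected return of the whole episode when it is continued in model $\theta$ from history $x$ and state $s_h=s$. Then $v_{H+1}^x\equiv r(x)$, and conditioning on one step gives
$$
\langle v_h^x,f\rangle=\int_{\mathcal O}\bigl\langle v_{h+1}^{x,o},\mathbb K_h^\theta(a,o)f\bigr\rangle\,do\qquad\text{for all }f\in L^1(\mathcal S). \tag{B.1}
$$
Define the value of a forecast $g\in L^1(\mathcal Z)$ by
$$
\Lambda_h^x(g)=\langle v_h^x,\mathbb U_h^{\theta,\dagger}g\rangle\quad(h\le H),\qquad\Lambda_{H+1}^x(g)=r(x)A^{-k}\int g .
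$$
Each $\Lambda_h^x$ is linear with norm at most $\nu R$, and $\Lambda_h^x(\mathbb U_h^\theta f)=\langle v_h^x,f\rangle$ for $f\in\Psi_{h-1}^\theta$. The range of $\mathbb K_h^\theta$ lies in $\Psi_h^\theta$, so (B.1) with $f=\mathbb U_h^{\theta,\dagger}g$ reads
$$
\Lambda_h^x(g)=\int_{\mathcal O}\Lambda_{h+1}^{x,o}\bigl(\mathbb B_h^\theta(a,o)g\bigr)\,do\qquad\text{for all }g\in L^1(\mathcal Z). \tag{B.2}
$$

Now run $\pi$ in the true model and consider the random variables $J_h=\Lambda_h^{o_1^{h-1}}(g_{h,q_{h-1}})$. Condition on $o_1^{h-1}=x$ and $q_{h-1}=q$, so that $s_h\sim\psi^*_{h-1,q}$. If $p(o,q')$ is the resulting density of $(o_h,q_h)$, then $y_{h,q}(a,o)=\sum_{q'}p(o,q')g_{h+1,q'}$. The conditional mean of $J_{h+1}$ is therefore $\int\Lambda_{h+1}^{x,o}(y_{h,q}(a,o))\,do$. Subtracting this from (B.2) at $g=g_{h,q}$ yields
$$
\bigl|\mathbb E_\pi[J_h-J_{h+1}\mid x,q]\bigr|=\Bigl|\int_{\mathcal O}\Lambda_{h+1}^{x,o}\bigl(\Delta_{h,q}^\theta(a,o)\bigr)\,do\Bigr|\le\nu R\,e_h^\theta(q).
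$$
Take expectations and sum over $h\in[H]$. The lemma follows because $\mathbb E_\pi J_{H+1}=V^\pi$, $\mathbb E_\pi J_1=\Lambda_1(b_1^*)$, and $V^\pi(\theta)=\langle v_1,\mu_1\rangle=\Lambda_1(b_1^\theta)$. ∎

### B.2 Confidence Set Analysis

**Lemma B.2 (Error Under Earlier Policies).** Assume (5.2). With probability at least $1-\delta$, for every $t\in[T]$ we have $\theta^*\in\mathcal C^t$, and all $\theta\in\mathcal C^t$ and $h\in[H]$ satisfy
$$
\|b_1^\theta-b_1^*\|_1\le\frac{2\beta}{\sqrt t},\qquad\sum_{i=0}^{t-1}\mathbb E_{\pi^i}\bigl[e_h^\theta(q_{h-1})\bigr]\le2\gamma A^{\ell+1}\beta\sqrt t .
$$

*Proof.* Put $\|p\|=\max_{\mathbf a}\|p(\cdot\mid\mathbf a)\|_1$. Apply Assumption 4.1 with a union bound over the $THA^{k+\ell+1}$ triples $(t,h,\mathbf a)$. With probability at least $1-\delta$, we have $\|\hat P_h^t-P_h^t\|\le\beta/(\kappa\sqrt t)$ for all $t$ and $h$. We work on this event.

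The loss $L_h(\theta,\cdot)$ is a seminorm, since $\mathbb X_p$ and $\mathbb Y_p$ are linear in $p$. For fixed $a_{h-\ell}^h$, each of them has total $L^1$ norm at most $A^k\|p\|$. Lemma 3.4 then gives $L_h(\theta,p)\le(\nu A^k+1)A^k\|p\|\le\kappa\|p\|$. Hence, for every $\theta$,
$$
|L_h(\theta,\hat P_h^t)-L_h(\theta,P_h^t)|\le\beta/\sqrt t,\qquad\|\hat b_1^t-b_1^*\|_1\le A^k\|\hat P_1^t-P_1^t\|\le\beta/\sqrt t. \tag{B.3}
$$

Let $\pi$ be the uniform mixture of $\pi^0,\dots,\pi^{t-1}$, and let $\rho=\rho_h^\pi$. Under forced actions, the future is independent of the past given $q_{h-1}$. Therefore
$$
\mathbb B_h^\theta(a,o)\mathbb X_{P_h^t}(w)-\mathbb Y_{P_h^t}(w,a,o)=\sum_q\rho(w,q)\,\Delta_{h,q}^\theta(a,o). \tag{B.4}
$$
This vanishes at $\theta^*$, so (B.3) gives $\theta^*\in\mathcal C^t$. For $\theta\in\mathcal C^t$, (B.3) also shows that $\|b_1^\theta-b_1^*\|_1$ and $L_h(\theta,P_h^t)$ are at most $2\beta/\sqrt t$.

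Next, $\mathbb P^\pi(q_{h-1}=q)\le\int_{\mathcal W}\rho(w,q)\,dw$. To see this, take a deterministic policy. At each point, the density of $(o_{1-\ell}^{h-1},q_{h-1})$ equals its density under the one forced sequence $a_{h-\ell}^{h-1}$ that agrees with the policy there. It is thus at most the sum over all forced sequences. Integrating and averaging over the mixture proves the claim.

Apply this bound, then (5.1) with $v_q=\Delta_{h,q}^\theta(a,o)(z)$ for each $(a,o,z)$, and then (B.4):
$$
\begin{aligned}
\mathbb E_\pi\bigl[e_h^\theta(q_{h-1})\bigr]
&\le\sum_a\int_{\mathcal O}\int_{\mathcal W}\sum_q\rho(w,q)\,\|\Delta^\theta_{h,q}(a,o)\|_1\,dw\,do\\
&\le\gamma\sum_a\int_{\mathcal O}\int_{\mathcal W}\Bigl\|\sum_q\rho(w,q)\,\Delta^\theta_{h,q}(a,o)\Bigr\|_1\,dw\,do\ \le\ \gamma A^{\ell+1}L_h(\theta,P_h^t).
\end{aligned}
$$
Multiplying by $t$ finishes the proof. ∎

### B.3 Proof of Theorem 5.2

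*Proof.* Work on the event of Lemma B.2. Fix $h$ and $q$, and put
$$
p_t=\mathbb P^{\pi^t}(q_{h-1}=q),\qquad e_t=e_h^{\theta^t}(q),\qquad N_t=1+p_1+\dots+p_t .
$$
We have $N_t\le2+\sum_{i=0}^{t-1}p_i$, and (5.2) implies $\beta\ge\kappa$. Lemmas 3.4 and B.2 thus give
$$
N_te_t\le2A\kappa+2\gamma A^{\ell+1}\beta\sqrt t\le G,\qquad\text{where }G=3\gamma A^{\ell+1}\beta\sqrt T .
$$
Using $1-1/u\le\log u$ and $N_0=1$, we obtain
$$
\sum_{t=1}^Tp_te_t\le G\sum_{t=1}^T\Bigl(1-\frac{N_{t-1}}{N_t}\Bigr)\le G\log N_T\le G\log(T+1). \tag{B.5}
$$

Since $\theta^*\in\mathcal C^t$, optimism gives $V^*\le V^{\pi^t}(\theta^t)$. Apply Lemma B.1 in each iteration and sum (B.5) over the $Hd$ pairs $(h,q)$:
$$
\sum_{t=1}^T(V^*-V^{\pi^t})\le\nu R\Bigl(\sum_{t=1}^T\frac{2\beta}{\sqrt t}+HdG\log(T+1)\Bigr)\le5\gamma\nu dRHA^{\ell+1}\beta\sqrt T\log(T+1).
$$
The last step uses $\sum_t2/\sqrt t\le4\sqrt T$ and $4\le2A^{\ell+1}\log2$. Dividing by $T$ proves (5.3), and substituting for $\beta$ gives (5.4). ∎

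## C Analysis of Two Hard Instances

This section proves Proposition 5.3. Theorem 5.2 does not depend on it.

### C.1 Common Construction

Let $\Theta=\{\theta^*,\theta'\}$ and $k=1$. The state $s_h$ consists of a label, which is $q_{h-1}$, and fresh finite-valued noise $\xi_h$. The observation displays both, except that two labels $+$ and $-$ are displayed identically. The label is *start* up to and including step 1. The next label is a deterministic function of the current label, noise, and action, written $f_h^*$ in one model and $f_h'$ in the other. In both instances, $f_h^*$ and $f_h'$ differ only in the choice between $+$ and $-$, and the transitions out of $\pm$ ignore the noise.

The reference measure on observations is counting measure on displayed labels times the law of the noise. Replacing each observation by a uniform point in an interval of matching length would turn it into Lebesgue measure. The printed past sufficiency assumption leaves conditional laws given a label of probability zero unspecified. We place these laws on distinct, otherwise unused observations.

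The two models have the same forecasts $g_{h,q}$, and so the same $b_1$. Each $g_{h,q}$ is the indicator of a set of measure $A$. These sets are disjoint, except that those of $+$ and $-$ overlap in measure $A-j$. Here $j$ is the number of actions that send $+$ and $-$ to differently displayed labels, and $j\ge1$ in both instances.

The matrix $M$ in (3.1) is therefore diagonal with entries $A$, apart from one invertible block $\left(\begin{smallmatrix}A&A-j\\A-j&A\end{smallmatrix}\right)$. The possible nonzero values of $\|M^{-1}g(z)\|_1$ are $1/A$, $1/j$, and $2/(2A-j)$. So (3.1) has norm at most $\nu=1$.

Since the forecasts are shared, $\mathbb U_h^{\theta',\dagger}g_{h,q}=\psi^*_{h-1,q}$. If $o$ displays the label $q$ and the noise $\xi$, it follows that
$$
\Delta_{h,q}^{\theta'}(a,o)=g_{h+1,f_h'(q,\xi,a)}-g_{h+1,f_h^*(q,\xi,a)}. \tag{C.1}
$$
At all other observations, $\Delta^{\theta'}_{h,q}$ vanishes.

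### C.2 Proof of Proposition 5.3(i)

*Proof.* The instance is a short combination lock, a standard device in lower bounds (see Jin et al., 2020). The noise consists of a uniform key in $[A]$ and an independent coin that shows heads with probability $\eta=\epsilon/m^2$. The labels are *start*, *safe*, *rich*, $0$, $1$, $2$, $+$, and $-$. The transitions are as follows.

- Action 1 sends *start* to *safe* and sends $+$ to *rich*. Both *safe* and *rich* are absorbing.
- Playing the displayed key sends $0$ to $1$, $1$ to $2$, and $2$ to $-$. In $\theta'$ only, the last move leads to $+$ instead if the coin shows heads.
- All other moves lead to $0$.

The reward is $1$ at *rich*, $2\epsilon/(H-1)$ at *safe*, and $0$ elsewhere.

**Assumptions.** With $\ell=2$, the label $q_{h-1}$ is a function of $w_{h-1}$ in each model, since a hidden sign is determined by the preceding observation. Both forms of past sufficiency thus hold with $\gamma=1$.

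In the true model $+$ never occurs, so the first observation of a record reveals its label. Let the oracle return the law of the true dynamics started from the empirical distribution of that label. By the Azuma–Hoeffding inequality, Assumption 4.1 holds with $w_{\mathfrak E}=O(1)$.

**The wrong model survives.** The estimate follows the true dynamics, so $\hat b_1^t=b_1^*$ and (B.4) holds for $\hat P_h^t$ with its own $\rho$. By (C.1), only $q=2$ contributes, and
$$
\int_{\mathcal O}\|\Delta_{h,2}^{\theta'}(a,o)\|_1\,do=\frac\eta A\,\|g_{h+1,+}-g_{h+1,-}\|_1=\frac{2\eta}A .
$$
Reaching label $2$ requires both forced actions to match their keys, which has probability $A^{-2}$. Hence $L_h(\theta',\hat P_h^t)\le2\eta/A^3$. Since $\beta\ge\kappa=2A^2$, we get $\theta'\in\mathcal C^t$ for all $t\le A^{10}/\eta^2=m^4A^{10}/\epsilon^2$.

**The wrong model is chosen.** In the true model, moving to *safe* earns $V^*=2\epsilon$ and any other first move earns $0$. In $\theta'$, a policy can instead try the lock every four steps. It reaches *rich* by step $4m+2$ with probability $1-(1-\eta)^m\ge m\eta/2$. Its value is at least $(4m+1)m\eta/2>2\epsilon$.

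While $\theta'\in\mathcal C^t$, the policy $\pi^t$ is therefore optimal for $\theta'$. It never moves to *safe*, and its true value is $0$. ∎

### C.3 Proof of Proposition 5.3(ii)

*Proof.* There is no noise. The labels are *start*, *left*, *right*, $+$, $-$, *seen*, *win*, and *end*. The transitions are as follows.

- From *start*, action 1 leads to *left* and action 2 leads to *right*.
- Action 1 sends *left* to $-$ and *right* to $+$. It preserves $+$ and $-$, except that at step 5 it sends $+$ to *win*. In $\theta'$ only, it swaps $+$ and $-$ at step 4.
- Action 2 sends $+$ to *seen*.
- All other moves, including every use of action 3, lead to *end*.

The reward is $1/2$ at *left*, $1$ at *win*, and $0$ elsewhere. The true optimum is $1$, through *right*, whereas *left* earns $1/2$. The optimum in $\theta'$ is $3/2$, through *left*. Both optimal routes play action 1 at step 2.

**Assumptions.** Under a deterministic policy and a forced action, only one label has positive probability. The printed assumption thus holds with $\gamma=1$, even for each action separately. Because action 3 forces a single label, the version that pools actions holds for all mixtures as well. Neither half of the reading in §5 therefore suffices alone.

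We use the empirical distribution as the oracle. It is exact here, since each record is determined by the policy and the forced actions.

**ETC does not converge.** Let $\pi^0$ always play action 1. Let $D_t$ be the number of policies among $\pi^0,\dots,\pi^{t-1}$ that go left, minus the number that go right. Then $D_1=1$. Each later policy is optimal for one of the two models, so $D_t$ moves by $\pm1$.

By (C.1), the only nonzero errors of $\theta'$ are $\Delta_{4,+}^{\theta'}=-\Delta_{4,-}^{\theta'}$. If $D_t=0$, the mixture of past policies has $\rho_4(w,+)=\rho_4(w,-)$ for every $w$. By (B.4), all losses of $\theta'$ then vanish, so $\theta'\in\mathcal C^t$ and $\pi^t$ goes left.

Hence $D_t\ge0$ for all $t$. At least $(T-1)/2$ of the policies $\pi^1,\dots,\pi^T$ go left, and each of them loses $1/2$. ∎
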